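# Hardness Results for Two-Layer Neural Networks with Polynomial Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the output units for which a two-layer network of linear threshold units can be learned with the help of polynomial features. The learner may use polynomially many polynomial threshold units of a fixed degree $D$ and may combine their outputs in any way.

Unless NP = RP, it can succeed in polynomial time exactly if the output unit of the target is, up to negation, a parity of at most $D$ inputs. In every other case, and for every constant $c$, it is NP-hard to classify a fraction $1/2+n^{-c}$ of a noise-free sample in dimension $n$ with $n^c$ units. In particular, the intersection of two halfspaces is hard for every constant degree. The case $D=2$ gives a negative answer to a question of Lu.

Under a quasi-polynomial hardness assumption, the result extends to degree $(\log n)^\epsilon$ and time $n^{(\log n)^\epsilon}$. All our lower bounds come from one general tool, a reduction whose error is smaller than any prescribed inverse power of its dimension.

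## 1 Introduction

A single linear threshold unit can be trained by linear programming, whereas a hidden layer of two units already makes training NP-hard. There are two standard remedies. One can fit a much larger network than the one that produced the data, and one can supply products of the inputs as additional features. We ask for which target networks these remedies, used together, lead to an efficient algorithm.

Megiddo [20] and Blum and Rivest [8] prove hardness of exact training with two hidden units. Blum and Rivest also observe that quadratic features make the output unit XOR easy. Bartlett and Ben-David [6] show hardness of approximately optimal training. Kuhlmann [18] proves that exact training is NP-hard for every output unit that depends on at least two inputs. He also shows that approximation within relative error $1/(384+128k)$ is hard for PARITY of $k$ hidden units.

Less is known if the learner may enlarge the network. Alekhnovich, Braverman, Feldman, Klivans and Pitassi [1] show that an intersection of two halfspaces is hard to learn by an intersection of constantly many. Khot and Saket [16] extend this to constant advantage and to arbitrary functions of constantly many halfspaces. Bhattacharyya, Ghoshal and Saket [7] treat functions of constantly many polynomial threshold units, but their target is a halfspace with adversarial noise. They point out that no NP-hardness result is known for learning two halfspaces even by intersections of such units.

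The unconditional bounds of Minsky and Papert [21], Sherstov [25], and Bun and Juvekar [10] concern a single threshold of features. They do not apply to a hypothesis class that contains the target. The representation-independent results of Daniely and Vardi [11] and Tiegel [26] rest on cryptographic assumptions, and they exclude polynomial time only for a growing number of halfspaces.

Units of higher degree are what the best algorithms use. Alman, Patel and Servedio [2] learn an intersection of two halfspaces in time $2^{\tilde O(\sqrt n)}$, and Lu [19] improves this to $2^{O(\sqrt n)}$. Their hypotheses are Boolean combinations of linear and quadratic tests. Lu's family of weak rules always contains one with inverse polynomial advantage, and he asks whether such a rule can be found in polynomial time.

We settle the problem for every fixed output unit and every fixed degree. If the output unit is a parity of $k$ inputs, then one unit of degree $k$ suffices, while no polynomial number of units of degree $k-1$ gives an efficient learner an inverse polynomial advantage. For all output units other than parities and their negations, no constant degree helps. So the observation of Blum and Rivest describes the only situation in which these remedies work. Unless NP = RP, the answer to Lu's question is negative, and it stays negative for tests of any constant degree.

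Section 2 contains the definitions and the known theorems that we use, and Section 3 states our results. In Section 4 we construct pairs of examples that low-degree polynomials cannot separate. Section 5 applies this construction to the individual output units. Section 6 derives the consequences for approximation and learning. Two numerical lemmas are proved in the appendix.

## 2 Models, definitions, and preliminary results

Let $\mathrm{sgn}(y)=1$ for $y\ge0$ and $\mathrm{sgn}(y)=-1$ otherwise. Let $\mathcal B_k$ be the set of functions $\{\pm1\}^k\to\{\pm1\}$. For $\phi\in\mathcal B_k$, the target class $\mathcal F_n^\phi$ consists of the networks
$$x\mapsto\phi\big(\mathrm{sgn}(w_1\cdot x+\theta_1),\dots,\mathrm{sgn}(w_k\cdot x+\theta_k)\big)$$
on $\mathbb R^n$. Hidden units may be constant, so fixing some inputs of $\phi$ yields a subclass.

A *network of degree $D$ and width $W$* is a function
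$$x\mapsto\psi\big(\mathrm{sgn}P_1(x),\dots,\mathrm{sgn}P_W(x)\big),$$
where the $P_i$ are real polynomials of degree at most $D$ and $\psi\in\mathcal B_W$ is arbitrary. A *sample* is a finite sequence of points of $\mathbb Z^n$ with labels in $\{\pm1\}$. The *agreement* of a network is the fraction of the sample that it classifies correctly.

We call $\phi$ *affine* if $\phi(b)=\pm\prod_{i\in A}b_i$ for some set $A$. The *feature degree* $\mathrm{fd}(\phi)$ is $|A|$ in this case, and $\infty$ if $\phi$ is not affine.

An algorithm *learns $\mathcal F^\phi$ with advantage $\vartheta$* if, for every target in $\mathcal F_n^\phi$ and every distribution of examples, it outputs with probability at least $2/3$ a network of error at most $1/2-\vartheta$. Learning is *weak* if $\vartheta\ge1/\mathrm{poly}(n)$. Our lower bounds use only examples and target weights whose entries have at most $n$ bits, so we measure time in terms of $n$. The learner lists its polynomials with rational coefficients. Hence the width is bounded by the running time. We require nothing of the representation of $\psi$.

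The easy half of the classification is the argument of [8].

**Lemma 2.1** *Let $\phi$ be fixed and affine. For a sample consistent with $\mathcal F_n^\phi$, a consistent network of degree $\mathrm{fd}(\phi)$ and width 1 can be found in polynomial time.*

**Proof** Increase the thresholds of the target slightly, so that no example lies on a hyperplane and no hidden unit changes its value. The labels are now the signs of $\pm\prod_{i\in A}(w_i\cdot x+\theta_i)$. Thus the inequalities $l\,P(x)\ge1$, one for each labeled example $(x,l)$, form a feasible linear program in the coefficients of a polynomial of degree at most $|A|$. •

A *pattern of arity $k$* has a set $\Sigma=\{\pm1\}^\ell$ of *types*. Each type $s$ has a vector $u_s\in\mathbb Z_{\ge1}^k$ of heights and a vector $\sigma_s\in\{\pm1\}^k$ of signs. The *size* of the pattern is the maximum of $k$, $2^\ell$ and all heights. The pattern is *$D$-balanced* if, for every $a\in\mathbb Z_{\ge0}^k$ with $1\le|a|=\sum_\tau a_\tau\le D$,
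$$s\text{ maximizes }a\cdot u_s\quad\Longrightarrow\quad\prod_{\tau=1}^k\sigma_s(\tau)^{a_\tau}=1 .$$

We will iterate the following function of Ambainis [4]:
$$\mathrm{sort}(b_1,b_2,b_3,b_4)=\tfrac12(b_1b_2+b_2b_3+b_3b_4-b_4b_1).$$

**Lemma 2.2** *The function $\mathrm{sort}$ belongs to $\mathcal B_4$, and it remains nonconstant if any two arguments are fixed.*

**Proof** It equals $b_2b_3$ if $b_1=b_3$, and $b_3b_4$ otherwise. It also equals $b_2b_3$ if $b_2=b_4$, and $b_1b_2$ otherwise. If two cyclically adjacent arguments are fixed, the product of the other two keeps a nonzero coefficient. •

Our reduction starts from the PCP theorem of Dinur, Fischer, Kindler, Raz and Safra [12] with sequential repetition. We use the form stated in [13, Corollary 1.6], with $\varepsilon=1/2$.

**Theorem 2.3** *There is a constant $0<\gamma\le1/4$ such that a Boolean formula of size $N$ can be transformed in polynomial time into a list of constraints, each on at most $q=O(\sqrt{\log N})$ variables over an alphabet of size $2^{O(\sqrt{\log N})}$, with the following property. If the formula is satisfiable, some assignment satisfies all constraints. Otherwise every assignment satisfies at most a fraction $N^{-4\gamma}$ of them.*

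To make the reduction deterministic we use the generators of Naor and Naor [22] and of Alon, Goldreich, Håstad and Peralta [3].

**Theorem 2.4** *From $O(g+\log(m/\eta))$ random bits one can compute, in time $\mathrm{poly}(m,g,\log(1/\eta))$, a string in $\{\pm1\}^m$ whose restriction to any set of at most $g$ positions is within total variation distance $\eta$ of uniform.*

## 3 Main results

The first theorem concerns the training problem.

**Theorem 3.1** *Fix a Boolean function $\phi$ and integers $c,D\ge1$ with $D<\mathrm{fd}(\phi)$. For samples in $\mathbb Z^n$ whose entries have at most $n$ bits, it is NP-hard to distinguish the following cases.*

- *Some network in $\mathcal F_n^\phi$ has agreement 1.*
- *Every network of degree $D$ and width $n^c$ has agreement less than $1/2+n^{-c}$.*

The reduction is deterministic. By Lemma 2.1, the condition $D<\mathrm{fd}(\phi)$ cannot be weakened unless P = NP. For learning we obtain a complete classification.

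**Theorem 3.2** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and fix $\phi$ and $D\ge1$. The following are equivalent.*

1. *$\mathcal F^\phi$ is PAC learnable in polynomial time by networks of degree $D$.*
2. *$\mathcal F^\phi$ is weakly learnable in polynomial time by networks of degree $D$.*
3. *Up to negation, $\phi$ is a parity of at most $D$ of its inputs.*

In the third theorem the degree grows with the dimension.

**Theorem 3.3** *There is a constant $\epsilon>0$ with the following property. Let $\phi$ be any function that is not affine, for instance the AND of two inputs. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{(\log N)^{O(1)}})$, no algorithm learns $\mathcal F^\phi$ in time $n^{(\log n)^\epsilon}$ with advantage $n^{-(\log n)^\epsilon}$ by networks of degree $(\log n)^\epsilon$.*

## 4 General technique

A polynomial $P$ *separates* a pair $(x,x')$ if $\mathrm{sgn}P(x)\ne\mathrm{sgn}P(x')$. As in [18], we use that a network classifies two oppositely labeled points correctly only if one of its hidden units separates them. This section proves the following theorem.

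**Theorem 4.1** *There are a constant $\epsilon_0>0$ and an algorithm with the following behavior. Its input is a formula of sufficiently large size $N$, integers $c,D\ge1$, and a $D$-balanced pattern of arity $k$. The maximum $K$ of $2$, $c$, $D$ and the size of the pattern must be at most $(\log N)^{\epsilon_0}$. The algorithm determines a dimension $n$ with $N\le n\le2^{(\log N)^2}$. In time $2^{(\log N)^{O(1)}}$ it draws a random pair $(x,x')$ of points of $\mathbb Z^n$, with entries of at most $n$ bits, such that:*

*(P1) If the formula is satisfiable, there are $w_1,\dots,w_k\in\mathbb Z^n$, with entries of at most $n$ bits, such that every pair has a type $s$ with $w_\tau\cdot x>0$ and $\sigma_s(\tau)\,w_\tau\cdot x'>0$ for all $\tau$.*

*(P2) If the formula is unsatisfiable, every real polynomial of degree at most $D$ separates the pair with probability at most $n^{-c}$.*

*(P3) For fixed $K$, the pair is uniformly distributed on a list that can be computed in time polynomial in $N$.*

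Here is the idea. An example consists of $k$ functions on the set of assignments, and a satisfying assignment defines the $w_\tau$ by evaluation. A random *selector* gives each assignment a type $s$. There the $\tau$-th function has a magnitude exponential in $u_s(\tau)$, and in $x'$ it is multiplied by $\sigma_s(\tau)$. A true assignment has one type and sees the change of signs. If the formula is unsatisfiable, a polynomial behaves like a signed combination of many assignments and sees all types. Its value is then dominated by types of maximal height, where the signs cancel.

The main difficulty is that this must fail with probability far below the reciprocal of the dimension. We use the $h$-fold iterate of $\mathrm{sort}$. It has degree $2^h$, but $3^h$ inputs must be fixed to make it constant. O'Donnell, Wright, Zhao, Sun and Tan [24] exploit this gap in the study of Fourier sparsity, and Nisan and Wigderson [23] use a similar iteration for the log-rank problem. For fixed $K$ we will obtain dimension $N^{O(h2^h)}$ and failure probability $N^{-\gamma3^h}$.

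The integer $h$ is chosen at the end of the section. Until then we put $t=D4^h$ and assume only
$$K\le4^h,\qquad t\le(\log N)^{1/10}.\tag{1}$$

**Coordinates and equations.** Apply Theorem 2.3. If some constraint cannot be satisfied at all, output $x=x'=0$. Otherwise introduce three kinds of *coordinates*, each with a finite set of *values*.

- Each variable $v$ is a coordinate. Its values are the symbols of the alphabet.
- Each constraint $C$ is a coordinate. Its values are its satisfying local assignments.
- Number the coordinates so far by $1,\dots,N_0$. Number the values of each consecutively from $0$, and let $L_0$ bound these numbers. Take a prime $p$ between $NN_0$ and $2NN_0$. Each $\alpha\in\{0,\dots,p-1\}$ gives a new *check coordinate* with values $0,\dots,pN_0L_0$.

The number of coordinates and the number of values of each are bounded by some $L=N^{O(1)}$. Let $\Omega$ be the product of all value sets. We write $z_y$ for coordinate $y$ of $z\in\Omega$, and $[\cdot]$ for an indicator.

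A *monomial* is a partial assignment, also regarded as its indicator function on $\Omega$. Its degree is the number of assigned coordinates. A function has degree at most $e$ if it is a linear combination of monomials of degree at most $e$. The *equations* are the functions
$$[z_C\text{ gives }v\text{ the symbol }a]-[z_v=a]\qquad\text{and}\qquad z_\alpha-\sum_{y=1}^{N_0}(\alpha^{y-1}\bmod p)\,z_y ,$$
for all $C$, all variables $v$ of $C$, all symbols $a$, and all check coordinates $\alpha$. They have degree at most 1. A satisfying assignment extends to a point of $\Omega$ at which they all vanish.

**Signed assignments.** A polynomial can look at several assignments at once. So let $M\subseteq\{1,\dots,D\}$ be a set of *slots*. For a function $g$ on $\Omega$, let $g^i$ be the function on $\Omega^M$ that applies $g$ to slot $i$. Monomials and degrees on $\Omega^M$ are defined as before, counting assigned coordinates over all slots. Two slots *conflict* in a monomial if it gives them different values at a common coordinate.

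Let $\Lambda$ be a linear functional on the real functions on $\Omega^M$, and write $\Lambda_H(g)=\Lambda(Hg)$. Such functionals resemble the super-assignments of Dinur, Kindler, Raz and Safra [14]. We call $\Lambda$ *$e$-valid* if $\Lambda(\zeta^ig)=0$ for all equations $\zeta$, all slots $i$ and all $g$ of degree less than $e$. For $I\subseteq M$, we call $\Lambda$ *$(I,e)$-admissible* if

- it is $e$-valid and $\Lambda(1)\neq0$, and
- any two distinct slots of $I$ conflict in some monomial $\mu$ with $\Lambda_\mu=\Lambda$.

If $\Lambda$ is $(I,e)$-admissible and $\Lambda(H)\ne0$, then $\Lambda_H$ is $(I,e-\deg H)$-admissible. Also, if $\Lambda(H)\ne0$ and some functions sum to 1, then one of them, say $X$, satisfies $\Lambda(HX)\ne0$. We use both facts repeatedly.

In Lemmas 4.2 to 4.5 the formula is assumed to be unsatisfiable.

**Lemma 4.2** *Let $\Lambda$ be $(I,2)$-admissible.*

*(a) Let $i\in M$ and $r\ge1$. For all but a fraction $r^qN^{-4\gamma}$ of the constraints $C$, there are $r$ distinct values $a$ and functions $g_a$ of degree at most 1 with $\Lambda([z_C^i=a]\,g_a)\ne0$.*

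*(b) Let $i,j\in I$ be distinct. For all but a fraction $1/N$ of the check coordinates $\alpha$, there are values $a\ne a'$ with $\Lambda([z^i_\alpha=a][z^j_\alpha=a'])\ne0$.*

**Proof** (a) For a coordinate $y$, let $A_y$ be the set of values $a$ with $\Lambda([z_y^i=a]\,g)\ne0$ for some $g$ of degree at most 1. It is nonempty because $\Lambda(1)\ne0$.

Suppose $|A_C|<r$, and let $v$ be a variable of $C$. By validity, every symbol in $A_v$ is given to $v$ by some member of $A_C$. Hence $|A_v|<r$. Choose $a$ with $\Lambda([z_C^i=a])\ne0$, and let $a_v$ be the symbol that $a$ gives to $v$. Validity yields
$$\Lambda([z_v^i=a_v][z_C^i=a])=\Lambda([z_C^i=a])\ne0,$$
so $a_v\in A_v$ for every variable $v$ of $C$. An assignment that draws each variable independently and uniformly from $A_v$ therefore satisfies $C$ with probability at least $r^{-q}$. Theorem 2.3 gives the claim.

(b) Put $\xi_y=\Lambda(z_y^i-z_y^j)$. At a coordinate where $i$ and $j$ conflict, $\xi_y$ is a nonzero multiple of $\Lambda(1)$. By validity,
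$$\xi_\alpha=\sum_{y=1}^{N_0}(\alpha^{y-1}\bmod p)\,\xi_y$$
for every check coordinate. Hence $(\xi_1,\dots,\xi_{N_0})\ne0$. Any $N_0$ of these coefficient vectors form a Vandermonde matrix modulo $p$, so they are linearly independent over $\mathbb R$. Thus $\xi_\alpha=0$ for fewer than $N_0\le p/N$ check coordinates. For the others, the claim follows from
$$\xi_\alpha=\sum_{a,a'}(a-a')\,\Lambda([z_\alpha^i=a][z_\alpha^j=a']).\qquad\bullet$$

**The selector.** A *view* is a tuple of $D$ constraint coordinates $C_1,\dots,C_D$ and of check coordinates $\alpha_{ij}$, $1\le i<j\le D$. It has $\nu\le D^2$ components. A *cell* is an element of $\{0,\dots,L-1\}^\nu$, and a *table* maps cells to $\{\pm1\}$.

A *gadget of height $j$* is a complete 4-ary tree of height $j$ whose leaves each carry a view and a table. On input $z\in\Omega$, a leaf restricts $z$ to its view and looks up the resulting cell in its table. Every inner node applies $\mathrm{sort}$. The gadget thus computes a function $G:\Omega\to\{\pm1\}$ of degree at most $D^22^j$. For $0\le j\le h$ put
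$$r_j=2^{t(h-j)}\lceil t2^t\ln N\rceil,\qquad e_j=D^3(j+3)2^j .$$
By (1), $\log r_0=O((\log N)^{1/5})$.

In a *random gadget*, every component of every view is uniform, and every table is drawn according to Theorem 2.4 with $g=tr_h$ and $\eta=N^{-t}$. All these choices are independent.

Fix a nonempty $I\subseteq M$. Let $Y$ be a set of leaves of a gadget $G$. A *$Y$-handle* consists of a function $H$ on $\Omega^M$ and a set $E$ of positions in the tables of $Y$, with the following property. For every $b\in\{\pm1\}^I$ there is a setting of the positions in $E$ such that
$$H\cdot\tilde G^i=b_iH\qquad\text{for all }i\in I,$$
whenever $\tilde G$ arises from $G$ by replacing the tables of $Y$ with arbitrary tables that have this setting. Whether $(H,E)$ is a $Y$-handle does not depend on the actual tables of $Y$.

A gadget of height $j$ is *good for $\Lambda$* if, for some $Y$, it has $r_j$ many $Y$-handles $(H,E)$ with pairwise disjoint sets $E$, each satisfying
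$$|E|\le D4^j,\qquad\deg H\le e_j,\qquad\Lambda(H)\ne0 .$$

**Lemma 4.3** *If $\Lambda$ is $(I,e_h+2)$-admissible, a random gadget of height $h$ is good for $\Lambda$ with probability at least $1-N^{-3\gamma3^h}$.*

**Proof** Let $\delta_j$ be the supremum, over all $(I,e_j+2)$-admissible $\Lambda$, of the probability that a random gadget of height $j$ is not good for $\Lambda$.

*Height 0.* We reveal the components of the view one at a time, starting with $H=1$. For each pair $i<i'$ in $I$, apply Lemma 4.2(b) to $\Lambda_H$ and $\alpha_{ii'}$, and multiply $H$ by the resulting monomial. Except with probability $D^2/N$, we obtain a monomial $H$ with $\Lambda(H)\ne0$ in which any two slots of $I$ conflict on the view.

Let $r=Dr_0$. We grow an $r$-ary tree of functions with root $H$ and one level for each $i\in I$. At a node $H'$, apply Lemma 4.2(a) to $\Lambda_{H'}$, the slot $i$ and the fresh coordinate $C_i$. The children are the $r$ functions $H'[z^i_{C_i}=a]\,g_a$. By a union bound over the nodes, the construction fails with probability at most $Dr^{D+q}N^{-4\gamma}$.

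Suppose it succeeds and fewer than $r_0$ handles have been chosen. They use fewer than $r$ cells. Descend the tree, choosing at the level of slot $i$ a value $a$ that is not the $C_i$-component of any used cell. Multiply the function at the bottom by a monomial that fixes the whole view in every slot of $I$, keeping the value of $\Lambda$ nonzero.

The $|I|$ cells so fixed are distinct and unused. Their table entries determine the outputs in the slots of $I$ separately, so we have a new handle. All functions involved have degree at most $D(D-1)+2D+D\nu\le e_0$, which also justifies the applications of Lemma 4.2. Since $(D+q)\log r=O((\log N)^{7/10})$, we conclude that
$$3r_0^2\,\delta_0\le N^{-3\gamma}.\tag{2}$$

*Height $j+1$.* The four children of the root are independent. Consider the first child that is good for $\Lambda$, if there is one. Fix its set $Y$ and its handles $(H_1,E_1),\dots,(H_{r_j},E_{r_j})$ as a function of this child alone. Each $\Lambda_{H_g}$ is $(I,e_j+2)$-admissible, because $e_{j+1}\ge2e_j$. Call a later child *compatible* if it is good for every $\Lambda_{H_g}$.

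The probability that child $i$ is the first good one and no later child is compatible is at most $\delta_j^{\,i-1}(r_0\delta_j)^{4-i}$. The probability that no child is good is at most $\delta_j^4$. So a compatible child exists except with probability $5r_0^3\delta_j^3$.

We show that the gadget is then good. The compatible child has at most $2^t$ sets of leaves. Hence it is good with one and the same set $Y'$ for $r_j/2^t=r_{j+1}$ indices $g$. For these indices in turn, choose a $Y'$-handle $(H'_g,E'_g)$ from the list for $\Lambda_{H_g}$ such that $E'_g$ avoids the earlier choices. This is possible because they cover fewer than $tr_{j+1}\le r_j$ positions.

Next choose an indicator $X_g$ that fixes the outputs of the two remaining children in all slots of $I$ and satisfies $\Lambda(H_gH'_gX_g)\ne0$. By Lemma 2.2, the two children that we control can produce either output at the root, separately in each slot. Hence $(H_gH'_gX_g,\,E_g\cup E'_g)$ is a $(Y\cup Y')$-handle. It has at most $2D4^j$ positions, and its degree is at most $2e_j+2D^32^j=e_{j+1}$.

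Thus $\delta_{j+1}\le5r_0^3\delta_j^3$, and so $3r_0^2\delta_{j+1}\le(3r_0^2\delta_j)^3$. Together with (2) this proves the lemma. •

The *selector* $f:\Omega\to\Sigma$ consists of $\ell$ independent random gadgets of height $h$. Let $\chi_s=[f=s]$. This function has degree at most $\ell D^22^h$. Put
$$\kappa=\ell D^4(h+4)2^h .$$

**Lemma 4.4** *Let $\Lambda$ be $(I,\kappa+2)$-admissible, and let $s_i\in\Sigma$ for $i\in I$. With probability at least $1-N^{-2\gamma3^h}$ there is a monomial $\mu$ of degree at most $\kappa$ with*
$$\Lambda\Big(\mu\prod_{i\in I}\chi_{s_i}^i\Big)\ne0 .$$

**Proof** We may assume $I\ne\emptyset$. Consider first one gadget $G$ and a vector $b\in\{\pm1\}^I$. Fix a set $Y$ of leaves, and condition on all views and on the tables outside $Y$. This determines whether $G$ is good with the set $Y$. If it is, fix the $r_h$ handles and their settings for $b$.

These settings concern disjoint sets of at most $t$ positions each. The tables of $Y$ therefore match none of them with probability at most
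$$(1-2^{-t})^{r_h}+t\eta\le(t+1)N^{-t}.$$
If they match the setting of $(H,E)$, then $H'=H\prod_{i\in I}[G^i=b_i]$ equals $H$, and so $\Lambda(H')\ne0$. By Lemma 4.3 and a union bound over $Y$, such an $H'$ exists except with probability
$$N^{-3\gamma3^h}+2^t(t+1)N^{-t}\le2N^{-3\gamma3^h}.$$

Apply this to the $\ell$ gadgets in turn, taking for $b_i$ the corresponding bit of $s_i$ and replacing $\Lambda$ by $\Lambda_{H'}$ after each round. A round uses degree at most $e_h\le\kappa/\ell$, so the functional is $(I,e_h+2)$-admissible at the start of every round. The total failure probability is at most $2\ell N^{-3\gamma3^h}\le N^{-2\gamma3^h}$. Finally, expand the product of the $\ell$ functions $H$ into monomials. •

**The terms.** We now define the vectors from which the examples are built. Put
$$\beta=2\kappa+1,\qquad\Gamma=(D+1)\beta,\qquad J=D(\Gamma K+\beta)+\kappa,\qquad\Delta=J+\kappa .$$
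Then
$$\Delta\le11K^8(h+4)2^h.\tag{3}$$

Let $V$ be the space of functions on $\Omega$ of degree at most $\Delta$. Let $U\subseteq V$ be spanned by the products of an equation with a monomial of degree less than $\Delta$. We work modulo $U$, which is the folding method used in [16, 7].

The monomials of degree at most $\Delta$ that avoid the value 0 form a basis of $V$. By Möbius inversion, each coefficient of a function in this basis is a signed sum of at most $2^\Delta$ of its values. So Gaussian elimination yields, in time $N^{O(\Delta)}$, an integer matrix $\Pi:V\to\mathbb R^{n_1}$ with kernel $U$. The examples will lie in $(\mathbb R^{n_1})^k$.

For each block $\tau\in\{1,\dots,k\}$ there are two kinds of *terms* $T$. In the table, $\mu$ ranges over the monomials on $\Omega$.

| term $T$ | condition | function $F_T$ | level | sign |
|---|---|---|---|---|
| $(\tau,s,\mu)$ | $s\in\Sigma$, $\deg\mu\le J$ | $\mu\chi_s$ | $\Gamma u_s(\tau)-\deg\mu$ | $\sigma_s(\tau)$ |
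| $(\tau,*,\mu)$ | $\deg\mu\le\Delta$ | $\mu$ | $0$ | $1$ |

Let $v_T$ be the integer vector with $\Pi F_T$ in block $\tau$ and zeros elsewhere. For a polynomial $P$ of degree at most $D$ and indeterminates $X_T$, write
$$P\Big(\sum_TX_Tv_T\Big)=\sum_{\mathbf T}c_{\mathbf T}(P,f)\prod_{T\in\mathbf T}X_T ,$$
where $\mathbf T$ ranges over the multisets of at most $D$ terms. The level $\mathrm{lev}\,\mathbf T$ is the sum of the levels of its terms. We call $\mathbf T$ *odd* if the product of their signs is $-1$.

**Lemma 4.5** *Fix $P$ of degree at most $D$. With probability at least $1-N^{-\gamma3^h}$ over $f$, for every odd $\mathbf T$ with $c_{\mathbf T}(P,f)\ne0$ there is a $\mathbf T'$ of higher level with $c_{\mathbf T'}(P,f)\ne0$.*

**Proof** Split $P$ into parts that are homogeneous in each block. There are at most $(D+1)^k\le N^\gamma$ parts, and different parts contribute to different multisets. It therefore suffices to treat one nonzero part, of total degree $m\ge1$, with failure probability $N^{-2\gamma3^h}$.

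Polarize this part and compose it with $\Pi$. We obtain blocks $\tau(1),\dots,\tau(m)$ and a multilinear form $\Lambda$ on $V^m$. It is symmetric in slots of the same block, and it vanishes if one argument lies in $U$. If $T_i$ belongs to block $\tau(i)$ for each $i$, the coefficient of $\{T_1,\dots,T_m\}$ is a positive multiple of $\Lambda(F_{T_1},\dots,F_{T_m})$. We may assume $\Lambda\ne0$. We also regard $\Lambda$ as a linear form on $V^{\otimes m}$, which is a space of functions on $\Omega^m$.

A *skeleton* consists of monomials $\mu_1,\dots,\mu_m$ of degree at most $\Delta$ with $\Lambda(\mu_1,\dots,\mu_m)\ne0$, together with a family of disjoint nonempty *groups* $B\subseteq\{1,\dots,m\}$. Slots in different groups must conflict. A slot is *active* if it lies in a group. Put
$$\mathrm{val}(B)=\max_s\sum_{i\in B}u_s(\tau(i)),\qquad \mathrm{score}=\sum_B\big(\Gamma\,\mathrm{val}(B)+\beta\big)-\sum_{i\text{ active}}\deg\mu_i .$$
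Let $S^*$ be the largest score of a skeleton. Skeletons do not depend on $f$. There is one without groups, so $S^*\ge0$.

*Step 1: removing the selector.* Let $M$ be a set of slots. Suppose that $\Lambda$ is nonzero at arguments $\mu_i\chi_{s_i}$ with $\deg\mu_i\le J$ for $i\in M$, and $\mu_i$ with $\deg\mu_i\le\Delta$ for $i\notin M$. We claim that the $\mu_i$ with $i\in M$ can be extended, by at most $\kappa$ coordinates in total, so that $\Lambda(\mu_1,\dots,\mu_m)\ne0$ and slots with different $s_i$ conflict.

For each pair $i<j$ in $M$ with $s_i\ne s_j$, multiply the argument of $\Lambda$ by $\chi_{s_i}^i-\chi_{s_i}^j$. This changes nothing, since the factor equals 1 on the support of the argument. For every monomial $\mu$ we have
$$\mu^i-\mu^j=\sum_{\hat\mu\ne\mu}(\mu^i\hat\mu^j-\hat\mu^i\mu^j),$$
where $\hat\mu$ ranges over the assignments with the same domain as $\mu$. Hence each new factor is a combination of monomials of degree at most $2\ell D^22^h$ in which $i$ and $j$ conflict.

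Expand these factors and all $\chi_{s_i}^i$ into monomials. Each resulting product adds at most $m^2\ell D^22^h\le\kappa$ coordinates, so it lies in $V^{\otimes m}$. On one of these products $\Lambda$ is nonzero, which proves the claim.

*Step 2: odd multisets have low level.* Let $\mathbf T$ be odd with nonzero coefficient. Group the slots of its terms of the first kind by their type. In some group $B$, of type $s$, the product of the signs is $-1$. Since the pattern is $D$-balanced,
$$\sum_{i\in B}u_s(\tau(i))\le\mathrm{val}(B)-1 .$$
Step 1 gives a skeleton with these groups and with score at least $\mathrm{lev}\,\mathbf T+\Gamma-\kappa$. Thus, for every $f$,
$$\mathrm{lev}\,\mathbf T\le S^*-\Gamma+\kappa.\tag{4}$$

*Step 3: some multiset has high level.* Fix a skeleton of score $S^*$, and let $M$ be its set of active slots. If $M=\emptyset$, then $S^*=0$, and the terms $(\tau(i),*,\mu_i)$ form a multiset with nonzero coefficient that satisfies (5) below. So assume $M\ne\emptyset$. Since $S^*\ge0$,
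$$\sum_{i\in M}\deg\mu_i\le D(\Gamma K+\beta)=J-\kappa .$$

Substitute $\mu_i$ in every inactive slot. Extend the resulting form on $V^{\otimes M}$ linearly, in any way, to all functions on $\Omega^M$. The extension $\Lambda'$ is $\Delta$-valid. Let $I$ contain one slot from each group, and let $H=\prod_{i\in M}\mu_i^i$. Then $\Lambda'_H$ is $(I,2\kappa)$-admissible, and it does not depend on $f$.

For the slot $i\in I$ of a group $B$, choose a type $s_i$ that attains $\mathrm{val}(B)$. Apply Lemma 4.4 to $\Lambda'_H$, and then insert $1=\sum_s\chi_s$ in each slot of $M\setminus I$. Except with probability $N^{-2\gamma3^h}$, we obtain types $s_i$ and extensions $\tilde\mu_i$ of $\mu_i$ for all $i\in M$ such that $\Lambda$ is nonzero at the arguments $\tilde\mu_i\chi_{s_i}$ for $i\in M$ and $\mu_i$ for $i\notin M$. The extensions add at most $\kappa$ coordinates in total, so $\deg\tilde\mu_i\le J$.

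The types $s_i$ are constant on each group. Otherwise, split the groups according to type and apply Step 1. All old conflicts persist, so the result is a skeleton. It has at least one more group, and splitting does not decrease the sum of the values $\mathrm{val}(B)$. Its score is at least $S^*+\beta-2\kappa>S^*$, which is impossible.

Hence the terms $(\tau(i),s_i,\tilde\mu_i)$ for $i\in M$ and $(\tau(i),*,\mu_i)$ for $i\notin M$ form a multiset $\mathbf T'$ with nonzero coefficient and
$$\mathrm{lev}\,\mathbf T'\ge S^*-D\beta-\kappa.\tag{5}$$
Since $\Gamma=D\beta+2\kappa+1$, the lemma follows from (4) and (5). •

Lemma 4.5 only tells us which coefficients vanish, while the real coefficients of $P$ may differ arbitrarily in magnitude. The next two lemmas close this gap. The first is in the spirit of Frank and Tardos [15]. The second uses a substitution familiar from polynomial identity testing [17]. Their proofs are in Appendix A.

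**Lemma 4.6** *Let $\mathcal L$ be a finite set of linear forms on $\mathbb R^d$ with integer coefficients of absolute value at most $R\ge1$, and let $P\in\mathbb R^d$. There are at most $d$ vectors $P_j$ with the following property. For every $l\in\mathcal L$ with $l(P)\ne0$ there is a $j$ such that $l(P_j)\ne0$ and*
$$|l(P)|\le d\cdot d!\,R^d\,|l'(P)|\qquad\text{for all }l'\in\mathcal L\text{ with }l'(P_j)\ne0 .$$

**Lemma 4.7** *Let $Z\ge2$, $\Theta=(Z+1)^D$ and $0<\vartheta<1$. In time $(Z^{D^2}/\vartheta)^{O(1)}$ one can compute a prime $p'\le Z^{O(D^2)}/\vartheta$ and a list of vectors $\rho\in\{1,\dots,p'-1\}^Z$ with the following property. If $Q$ is a real polynomial in $Z$ variables of degree at most $D$, and $\|Q\|$ is its largest absolute coefficient, then all but a fraction $\vartheta$ of the vectors satisfy*
$$|Q(\rho)|\ge\|Q\|\big/\big(\Theta!\,p'^{\,D\Theta}\big).$$

**Proof of Theorem 4.1** *Parameters.* If all equations vanish at $z\in\Omega$, then evaluation at $z$ vanishes on $U$. Up to a positive factor it therefore equals $g\mapsto w\cdot\Pi g$ for an integer vector $w$ with entries of $N^{O(\Delta)}$ bits. Choose an absolute constant $A_0$ such that $Z=N^{A_0\Delta}$ bounds this bit length, the bit length of the entries of the $v_T$, the number of terms, and $kn_1$.

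Put $\Theta=(Z+1)^D$ and $n=Z^{A_1D}\ge\Theta$, where $A_1$ is an absolute constant fixed below. Let $h$ be the least integer with $4^h\ge K$ and
$$\gamma3^h\ge(c+2)A_1DA_0\cdot11K^8(h+4)2^h .$$
By (3), $N^{-\gamma3^h}\le n^{-c-2}$. Since $(3/2)^h/(h+4)$ grows exponentially, we have $4^h\le K^{O(1)}$ and $n\le N^{K^{O(1)}}$. For sufficiently small $\epsilon_0$, this gives (1) and $n\le2^{(\log N)^2}$.

The maps $P\mapsto c_{\mathbf T}(P,f)$ are linear forms on a space of dimension at most $\Theta$. Their coefficients are integers bounded by $R=D!\,2^{DZ}$. Apply Lemma 4.7 with $\vartheta=n^{-c}/2$, and put
$$M_1=\Theta\cdot\Theta!\,R^\Theta,\qquad M_2=\Theta!\,p'^{\,D\Theta},\qquad\lambda=4\Theta p'^{\,D}M_1M_2 .$$

*The pair.* Draw the selector $f$, and independently a vector $\rho$ from the list of Lemma 4.7. Output
$$x=\lambda^J\sum_T\rho_T\lambda^{\mathrm{lev}\,T}v_T,\qquad x'=\lambda^J\sum_T\mathrm{sign}(T)\,\rho_T\lambda^{\mathrm{lev}\,T}v_T ,$$
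padded with zeros to dimension $n$.

All levels of terms lie in $[-J,J]$, so the entries are integers. Whatever the value of $A_1$, we have $\log p'\le Z$ for large $N$. Hence the entries have $Z^{O(D)}$ bits, with an implied constant that does not depend on $A_1$. We fix $A_1$ so that this is at most $n$.

The pair can be drawn in time $2^{(\log N)^{O(1)}}$. For fixed $K$ there are constantly many leaves, each table has a seed of $O(\log N)$ bits, and the list of vectors $\rho$ has polynomial length. This proves (P3).

*Property (P1).* Let $z\in\Omega$ extend a satisfying assignment. Let $w_\tau$ have the vector $w$ above in block $\tau$ and zeros elsewhere. Given the pair, put $s=f(z)$. Every $F_T(z)$ is 0 or 1. Among the terms of block $\tau$ with $F_T(z)=1$, the term $(\tau,s,\emptyset)$ has strictly the highest level. Since $\lambda>Zp'$, it outweighs all the others together. It enters $x$ with sign 1 and $x'$ with sign $\sigma_s(\tau)$.

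*Property (P2).* Given a polynomial, restrict it to the unpadded coordinates and absorb the factor $\lambda^J$. Call the result $P$. Apply Lemma 4.6 to $P$ and the set of all forms $c_{\mathbf T}(\cdot,f)$, for all $\mathbf T$ and all possible $f$. This gives at most $\Theta$ polynomials $P_j$, which do not depend on the selector drawn. The conclusion of Lemma 4.5 holds for all of them, except with probability $\Theta N^{-\gamma3^h}\le n^{-c}/2$. Fix such an $f$, and let
$$Q(X)=\sum_{\mathbf T}c_{\mathbf T}(P,f)\,\lambda^{\mathrm{lev}\,\mathbf T}\prod_{T\in\mathbf T}X_T .$$
The given polynomial has the value $Q(\rho)$ at $x$ and the value $Q(\rho)-2Q_{\rm odd}(\rho)$ at $x'$, where $Q_{\rm odd}$ is the sum over the odd multisets. If $Q=0$, the pair is not separated. Assume $Q\ne0$.

Let $\mathbf T$ be odd with $c_{\mathbf T}(P,f)\ne0$, and take the index $j$ that Lemma 4.6 provides for this form. Lemma 4.5, applied to $P_j$, gives a $\mathbf T'$ of higher level with $c_{\mathbf T'}(P_j,f)\ne0$. Therefore $|c_{\mathbf T}(P,f)|\le M_1|c_{\mathbf T'}(P,f)|$. So every coefficient of $Q_{\rm odd}$ is at most $M_1\|Q\|/\lambda$ in absolute value, and
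$$2|Q_{\rm odd}(\rho)|\le2\Theta p'^{\,D}M_1\|Q\|/\lambda=\|Q\|/(2M_2).$$
By Lemma 4.7, $|Q(\rho)|\ge\|Q\|/M_2$ except with probability $n^{-c}/2$. When this holds, the two values have the same sign. •

## 5 NP-hardness

It remains to find a balanced pattern whose signs always change the output of $\phi$. For AND it is not enough to flip one hidden unit at a time, because the product of the two linear forms detects every such flip. We must also flip both units, and the choice has to depend on the ratio of their magnitudes. This is a finite version of the obstruction to representing a quadrant by the sign of a polynomial, which goes back to Minsky and Papert [21].

**Lemma 5.1** *Let $1\le D<\mathrm{fd}(\phi)$. There are a function $\phi'\in\mathcal B_k$ obtained by fixing inputs of $\phi$, a vector $b\in\{\pm1\}^k$, and a $D$-balanced pattern of arity $k$ and size at most $10D^4$, such that*
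$$\phi'(b\sigma_s)=-\phi'(b)\qquad\text{for all types }s .$$
*Here $b\sigma_s$ is the coordinatewise product. The pattern depends only on $D$ and on whether $\phi$ is affine.*

**Proof** Suppose first that $\phi$ is affine. Keep $k=D+1$ of its relevant inputs, fix the others, and let $b$ be arbitrary. Take the least $\ell$ with $2^\ell\ge k$ and a surjection $j:\Sigma\to\{1,\dots,k\}$. At position $j(s)$, type $s$ has height 1 and sign $-1$. At all other positions it has height 2 and sign 1.

Each $\sigma_s$ flips exactly one input and thus changes $\phi'$. Moreover, $a\cdot u_s=2|a|-a_{j(s)}$. If $|a|\le D$, some entry of $a$ is zero, so every maximizer has $a_{j(s)}=0$. Hence the pattern is $D$-balanced.

Now suppose that $\phi$ is not affine. As a multilinear polynomial over $\mathbb F_2$ it has degree at least 2, so some mixed second difference is nonzero at some point. This gives a restriction $\phi'$ to two inputs that takes the value 1 an odd number of times. Let $b$ be the point at which $\phi'$ differs from the other three points. We need a $D$-balanced pattern of arity 2 with $\sigma_s\ne(1,1)$ for all $s$.

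Take the least $\ell$ with $Q=2^\ell-1>D^2$. Then $Q\le3D^2$. Identify $\Sigma$ with $\{0,\dots,Q\}$ and put
$$u_s=\big(Q^2+1-(Q-s)^2,\;Q^2+1-s^2\big).$$
Up to a summand that does not depend on $s$, the product $a\cdot u_s$ equals $-|a|\,(s-Qa_1/|a|)^2$. Every maximizer therefore satisfies
$$\big|s/Q-a_1/|a|\big|\le1/(2Q).$$

Distinct fractions with denominators at most $D$ differ by at least $1/D^2>1/Q$. So all $a$ with $1\le|a|\le D$ for which a given $s$ is a maximizer are multiples of one vector $(a_1^*,a_2^*)$ with coprime entries. Put
$$\sigma_s=\big((-1)^{a_2^*},(-1)^{a_1^*}\big).$$
This is not $(1,1)$. For $a=g\,(a_1^*,a_2^*)$, the product in the definition of balance is $(-1)^{2ga_1^*a_2^*}=1$. If $s$ is never a maximizer, put $\sigma_s=(-1,-1)$. •

**Proof of Theorem 3.1** Apply Theorem 4.1 to the pattern of Lemma 5.1, with $2c$ in place of $c$. For each pair in the list of (P3), give $x$ the label $\phi'(b)$ and $x'$ the opposite label.

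Suppose the formula is satisfiable. By (P1), the hidden units $y\mapsto\mathrm{sgn}(b_\tau\,w_\tau\cdot y)$ output $b$ at $x$ and some $b\sigma_s$ at $x'$. With the output unit $\phi'$ they classify every example correctly, and this network belongs to $\mathcal F_n^\phi$.

Suppose the formula is unsatisfiable. By (P2), any $n^c$ polynomials of degree at most $D$ together separate at most a fraction $n^{-c}$ of the pairs. In each of the other pairs exactly one point is classified correctly, whatever the output function is. The agreement is thus at most $1/2+n^{-c}/2$. •

Since $\psi$ is arbitrary, the theorem covers many familiar hypothesis classes at once.

**Corollary 5.2** *Fix $c$ and $D$. For a sample that is consistent with an intersection of two halfspaces, it is NP-hard to reach agreement $1/2+n^{-c}$ with a hypothesis of any of the following kinds:*

- *a multilayer threshold network of any depth whose inputs are read by at most $n^c$ first-layer units, even if these receive all monomials of degree at most $D$;*
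- *a decision tree with at most $n^c$ polynomial sign tests of degree at most $D$;*
- *an intersection or a weighted vote of at most $n^c$ such tests.*

The weak rules of Lu [19, Section 7.2] are Boolean combinations of at most $\mathrm{poly}(n)$ sign tests of degree at most 2. By Theorem 3.1 with $D=2$, a randomized polynomial-time algorithm that finds such a rule with advantage $n^{-O(1)}$ would imply NP = RP. This answers the question in [19, Section 8].

## 6 The approximation and learning problems

On our pairs, a network with error at most $1/2-\vartheta$ must separate at least a fraction $2\vartheta$ of them by its hidden units. This condition can be tested without evaluating the output function.

**Proof of Theorem 3.2** Statement 3 implies statement 1 by Lemma 2.1 and the sample bounds of [9], since a single unit of degree $D$ has VC dimension at most $(n+1)^D$. Clearly 1 implies 2.

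Suppose that 2 holds and 3 fails, so that $D<\mathrm{fd}(\phi)$. Choose $c$ such that the learner has time at most $n^c$ and advantage at least $n^{-c}$. Run it for at most $n^c$ steps on the uniform distribution over the sample from the proof of Theorem 3.1. Accept if it lists at most $n^c$ polynomials of degree at most $D$ that together separate more than a fraction $n^{-c}$ of the pairs. A satisfiable formula is accepted with probability at least $2/3$, and an unsatisfiable one never. Hence NP = RP. •

**Proof of Theorem 3.3** Put $\epsilon=\epsilon_0/11$. For a formula of size $N$, let $D=\lfloor(\log N)^{\epsilon_0/5}\rfloor$ and $c=4D$. With the pattern of Lemma 5.1 we have $K\le10D^4\le(\log N)^{\epsilon_0}$ for large $N$. So Theorem 4.1 applies, and
$$(\log n)^\epsilon\le(\log N)^{2\epsilon}\le D .$$

Run the supposed learner for at most $n^D$ steps. Each example is a random member of a fresh pair, labeled as before. Reject unless the learner lists at most $n^D$ polynomials of degree at most $D$. Then draw $n^{2D}$ further pairs, and accept if one of them is separated by one of these polynomials.

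If the formula is satisfiable, then with probability at least $2/3$ the polynomials separate a fraction at least $2n^{-D}$ of the pairs, and we then accept with probability $1-o(1)$. If it is unsatisfiable, (P2) bounds the acceptance probability by $n^Dn^{2D}n^{-4D}=o(1)$. The total time is $2^{(\log N)^{O(1)}}$. •

The case $D=1$ also determines the threshold for the approximation problem of [6, 18], for all nontrivial sets of output units.

**Corollary 6.1** *Let $k(n)$ be polynomially bounded, and for all large $n$ let $\Phi_n\subseteq\mathcal B_{k(n)}$ contain a function that depends on at least two inputs. Let $c$ be a constant. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a network in $\bigcup_{\phi\in\Phi_n}\mathcal F_n^\phi$ whose agreement is at least $1/2+n^{-c}$ times the optimum. The factor $1/2$ is attained by a constant function.*

**Proof** Increasing $c$ weakens the guarantee, so we may assume that $c$ is an integer and $k(n)\le n^c$. A function that depends on two inputs has feature degree greater than 1. For $D=1$, the sample in the proof of Theorem 3.1 depends on $\phi$ only through the pattern and the label $\phi'(b)$. The affine pattern has arity 2 and flips exactly one input, so it serves in both cases of Lemma 5.1.

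Run the algorithm on the two possible labelings of its pairs. The formula is satisfiable if and only if, in one of the two runs, the hidden units separate more than a fraction $n^{-c}$ of the pairs. •

Our results restrict the way in which a hypothesis reads its input, and they use examples with large integer entries. The latter is unavoidable in Theorem 3.1, since on the Boolean cube $n$ threshold units copy the input and an arbitrary output function then fits every consistent sample. Whether two halfspaces can be learned in polynomial time with completely unrestricted hypotheses remains open. Applebaum, Barak and Xiao [5] describe obstacles to excluding this by an NP-hardness reduction.

## A Appendix to Section 4

**Proof of Lemma 4.6** Choose a basis $l_1,l_2,\dots$ of the span of $\mathcal L$ greedily. Among the forms of $\mathcal L$ outside the span of $l_1,\dots,l_{j-1}$, let $l_j$ have the smallest absolute value at $P$. Then $|l_1(P)|\le|l_2(P)|\le\cdots$. Choose vectors $P_j$ with $l_j(P_j)=1$ and $l_i(P_j)=0$ for $i\ne j$.

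Every $l\in\mathcal L$ satisfies $l=\sum_il(P_i)\,l_i$. By Cramer's rule, applied to a nonsingular integer submatrix, $|l(P_i)|\le d!\,R^d$. If $l(P)\ne0$, let $j$ be the largest index with $l(P_j)\ne0$. Then
$$|l(P)|\le d\cdot d!\,R^d\,|l_j(P)| .$$
A form $l'\in\mathcal L$ with $l'(P_j)\ne0$ lies outside the span of $l_1,\dots,l_{j-1}$. Hence $|l'(P)|\ge|l_j(P)|$ by the choice of $l_j$. •

**Proof of Lemma 4.7** Put $G=DZ^D+1$ and $E=G^{D+1}$. For $i=1,\dots,Z$ let
$$d_i=\sum_{j=0}^Di^{\,j}G^j .$$
Consider a multiset of at most $D$ indices. The sum of its numbers $d_i$ is less than $E$, and the digits of this sum in base $G$ are the power sums of the multiset of orders $0,\dots,D$. By Newton's identities they determine the multiset. Thus distinct multisets have distinct sums.

Let $p'$ be the least prime with $p'-1\ge E/\vartheta$. For $\omega=1,\dots,p'-1$, the list contains the vector with entries $\rho_i=\omega^{d_i}\bmod p'$.

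Take any $E$ values of $\omega$, and form the matrix of the values of all power products of degree at most $D$ at the corresponding vectors. Modulo $p'$, its columns are distinct columns of a nonsingular Vandermonde matrix. It therefore has a nonsingular square submatrix that uses all columns. This submatrix has order at most $\Theta$ and integer entries bounded by $p'^{\,D}$. By Cramer's rule,
$$\|Q\|\le\Theta!\,p'^{\,D\Theta}\max|Q(\rho)| ,$$
where the maximum is over the $E$ chosen vectors. Hence fewer than $E$ vectors of the list violate the inequality of the lemma, and this is at most a fraction $\vartheta$. •
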